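# A short proof of the $O(1/k^2)$ rates of accelerated dual decomposition for distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the dual and primal $O(1/k^2)$ bounds of Giselsson, Doan, Keviczky, De Schutter and Rantzer for accelerated dual decomposition. The setting is theirs: a strongly convex quadratic cost with a 1-norm term, under linear constraints. Because the dual function is quadratic, the inequality that characterizes the projection step telescopes once two squares are completed. The descent lemma, the proximal gradient inequality and Jensen's inequality are not needed, and the primal error is one of the terms that the computation bounds. The original constants are recovered for every starting point and every dual optimizer.

*Keywords:* Accelerated gradient method, Dual decomposition, Convergence rate, Quadratic programming

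## 1. Introduction

Nesterov [1] showed that an extrapolation step improves the rate of the gradient method on smooth convex functions from $O(1/k)$ to $O(1/k^2)$. Beck and Teboulle [2] and Tseng [3] proved the same rate for versions with a projection or a proximal step.

Giselsson et al. [4] applied this method to the dual of a mixed $\mathcal L_1/\mathcal L_2$ problem from distributed model predictive control. Their main result [4, Theorem 1] bounds both the dual suboptimality and the squared primal error by $O(1/k^2)$. They quote the dual bound from [2, 3], so most of its proof lies outside their paper.

The shortest complete proof that we know in the literature has three layers.

1. The descent lemma, the tangent inequality for a convex function and the optimality of the projection are combined into the proximal gradient inequality [5, Theorem 10.16].
2. That inequality is combined with Jensen's inequality to show that an energy decreases. A compact recent account is [6, Appendix A].
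3. A strong convexity estimate transfers the bound to the primal variables [4, 7].

In this paper one computation replaces the three layers. Let $Q$ be the Hessian of the negative dual function and $1/L$ the step-size. If distances are measured with $LI-Q$ instead of $LI$, the gradient can be moved from the extrapolated point to the new iterate without error. The projection inequality is then already the energy estimate, up to nonnegative squares. This relies on the dual function being quadratic, as it is throughout [4]. We do not reprove the results of [2, 3] for general smooth functions.

Several ingredients come from earlier work. The comparison point, the auxiliary sequence and the telescoping weights are those of [1, 2, 3]; see also the energy arguments in [8, 9, 10]. The matrix $LI-Q$ underlies the surrogate functionals of Daubechies, Defrise and De Mol [11]. It turns the iteration into an accelerated proximal point method of Güler's type [12], a viewpoint related to that of [13]. Closest in spirit is the work of Chambolle and Pock [14], who accelerate block descent on a quadratic plus separable terms by changing the metric. Our contribution is the direct passage from the projection inequality to both bounds. We make no priority claim for the slightly smaller constants that result.

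Section 2 states the problem and Section 3 its dual. Section 4 contains the algorithm, the theorem and its proof. Section 5 shows by an example that the dual constant cannot be lowered, and Section 6 concludes.

## 2. Problem Setup

We consider the problem

$$
\begin{aligned}
\min_x\quad & J(x)=\tfrac12x^THx+g^Tx+\gamma\|Px-p\|_1\\
\text{s.t.}\quad & A_1x=B_1,\qquad A_2x\le B_2,
\end{aligned}
\tag{1}
$$

where $\gamma>0$ and the matrices $A_1$, $A_2$, $P$ have $q$, $s-q$, $m$ rows, respectively. This is problem (3) of [4] with the auxiliary variable $x_a=Px-p$ eliminated. The vector $x\in\mathbb R^n$ has blocks $x_1,\dots,x_M$, one for each computational unit, and $H=\operatorname{blkdiag}(H_1,\dots,H_M)$.

**Assumption 1.** *$H$ is symmetric and $\underline\sigma I\preceq H\preceq\bar\sigma I$, where $0<\underline\sigma\le\bar\sigma$.*

**Assumption 2.** *Problem (1) has a feasible point.*

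**Remark 1.** Both assumptions follow from those of [4]. The strict feasibility, linear independence and sparsity assumed there are not used below.

For a symmetric matrix $W\succeq0$ we write $\|a\|_W^2=a^TWa$. We will use the inequality

$$
2(a-b)^TWa\ \ge\ \|a\|_W^2-\|b\|_W^2, \tag{2}
$$

whose two sides differ by $\|a-b\|_W^2$.

## 3. Dual problem

This section recalls the dual of (1) and expands it about an optimizer. Let

$$
\mathcal A=[A_1^T\ A_2^T\ P^T]^T,\qquad \mathcal B=[B_1^T\ B_2^T\ p^T]^T,\qquad
Z=\mathbb R^q\times\mathbb R_{\ge0}^{s-q}\times[-\gamma,\gamma]^m .
$$

For each $z$, the Lagrangian

$$
\ell(x,z)=\tfrac12x^THx+g^Tx+z^T(\mathcal Ax-\mathcal B)
$$

has the unique minimizer $x(z)=-H^{-1}(\mathcal A^Tz+g)$. The dual problem is to minimize over $Z$ the function

$$
f(z)=-\ell(x(z),z)=\tfrac12(\mathcal A^Tz+g)^TH^{-1}(\mathcal A^Tz+g)+\mathcal B^Tz .
$$

This is a quadratic with gradient $\nabla f(z)=\mathcal B-\mathcal Ax(z)$ and Hessian $Q=\mathcal AH^{-1}\mathcal A^T\succeq0$. The following standard facts are proved in the Appendix.

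**Proposition 1.** *Under Assumptions 1 and 2, $f$ has a minimizer on $Z$. For any such minimizer $z^*$, the point $x^*=x(z^*)$ is the unique solution of (1). With $c=\nabla f(z^*)$, every $z\in\mathbb R^{s+m}$ satisfies*

$$
2\big(f(z)-f(z^*)\big)=\|z-z^*\|_Q^2+2c^T(z-z^*). \tag{3}
$$

*The first term on the right equals $\|x(z)-x^*\|_H^2$, and the second is nonnegative if $z\in Z$.*

## 4. Distributed optimization algorithm

We now restate Algorithm 4.1 of [4] and prove its rates. Let $\mathcal A_{li}$ be the part of row $l$ of $\mathcal A$ that multiplies $x_i$. Let $Z_l$ be the $l$-th interval in the product $Z$, and let $\mathcal P$ denote Euclidean projection. Each row is assigned to one unit.

**Algorithm 4.1** (Giselsson et al. [4]). *Choose $z^0\in\mathbb R^{s+m}$, and set $z^{-1}=z^0$ and $x^{-1}=x^0=x(z^0)$. For $k\ge0$, unit $i$ does the following.*

1. *Obtain the $z_l^k$ with $\mathcal A_{li}\ne0$ and compute*
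$$
x_i^k=-H_i^{-1}\Big(g_i+\sum_l\mathcal A_{li}^Tz_l^k\Big),\qquad
\bar x_i^k=x_i^k+\tfrac{k-1}{k+2}(x_i^k-x_i^{k-1}).
$$

2. *For each row $l$ assigned to it, obtain the $\bar x_j^k$ with $\mathcal A_{lj}\neq0$ and compute*
$$
z_l^{k+1}=\mathcal P_{Z_l}\Big(z_l^k+\tfrac{k-1}{k+2}(z_l^k-z_l^{k-1})+\tfrac1L\Big(\sum_j\mathcal A_{lj}\bar x_j^k-\mathcal B_l\Big)\Big).
$$

The map $z\mapsto x(z)$ is affine, and projection onto $Z$ acts coordinatewise. In vector form the algorithm is therefore

$$
x^k=x(z^k),\qquad v^k=z^k+\tfrac{k-1}{k+2}(z^k-z^{k-1}),\qquad
z^{k+1}=\mathcal P_Z\big(v^k-\tfrac1L\nabla f(v^k)\big), \tag{4}
$$

with $\bar x^k=x(v^k)$. For $L=\|Q\|_2$, the outer bounds in the next theorem are exactly [4, Theorem 1].

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $L>0$ satisfy $L\ge\|Q\|_2$, and put $S=LI-Q\succeq0$. Let $z^*$ be any dual optimizer and $x^*$ the solution of (1). For every $z^0$ and every $k\ge1$, the iterates of Algorithm 4.1 satisfy:*

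1. *the dual bound*
$$
f(z^k)-f(z^*)\le\frac{2\|z^0-z^*\|_S^2}{(k+1)^2}\le\frac{2L\|z^0-z^*\|_2^2}{(k+1)^2}; \tag{5}
$$

2. *the primal bound*
$$
\|x^k-x^*\|_2^2\le\frac{4\|z^0-z^*\|_S^2}{\underline\sigma(k+1)^2}\le\frac{4\bar\sigma L\|z^0-z^*\|_2^2}{\underline\sigma^2(k+1)^2}. \tag{6}
$$

*Proof.* Put

$$
e^k=z^k-z^*,\qquad \delta_k=f(z^k)-f(z^*),\qquad u^k=(k+1)e^k-(k-1)e^{k-1}.
$$

Fix $k\ge0$ and let $y=(kz^k+2z^*)/(k+2)$. Then $y\in Z$, because $z^k\in Z$ for $k\ge1$ and $y=z^*$ for $k=0$. The definitions of $y$ and $v^k$ give

$$
(k+2)(z^{k+1}-y)=(k+2)e^{k+1}-ke^k=u^{k+1},\qquad (k+2)(z^{k+1}-v^k)=u^{k+1}-u^k .
$$

The optimality condition for the projection in (4), tested at $y$, is

$$
(z^{k+1}-y)^T\big[L(z^{k+1}-v^k)+\nabla f(v^k)\big]\le0. \tag{7}
$$

Since $\nabla f(v^k)=Q(v^k-z^*)+c$, the bracket equals $S(z^{k+1}-v^k)+Qe^{k+1}+c$. Multiplying (7) by $2(k+2)^2$, we get

$$
\begin{aligned}
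0&\ge 2(u^{k+1}-u^k)^TSu^{k+1}+2(k+2)\big((k+2)e^{k+1}-ke^k\big)^T(Qe^{k+1}+c)\\
&\ge \|u^{k+1}\|_S^2-\|u^k\|_S^2+(k+2)^2\big(\|e^{k+1}\|_Q^2+2c^Te^{k+1}\big)-k^2\|e^k\|_Q^2-2k(k+2)c^Te^k\\
&\ge \|u^{k+1}\|_S^2-\|u^k\|_S^2+2(k+2)^2\delta_{k+1}-2k(k+2)\delta_k .
\end{aligned}
$$

The second line uses (2) with $(W,a,b)=(S,u^{k+1},u^k)$ and with $(W,a,b)=(Q,(k+2)e^{k+1},ke^k)$. The third uses $k^2\le k(k+2)$ and (3).

Sum over $k=0,\dots,N-1$, where $N\ge1$. Since $(k+1)^2-k(k+2)=1$ and $u^0=2e^0$,

$$
2(N+1)^2\delta_N+2\sum_{k=1}^{N-1}\delta_k+\|u^N\|_S^2\le4\|e^0\|_S^2 .
$$

Every term on the left is nonnegative. By Proposition 1, $\|x^N-x^*\|_H^2$ is one of the two nonnegative summands of $2\delta_N$. Hence

$$
\underline\sigma\|x^N-x^*\|_2^2\le\|x^N-x^*\|_H^2\le2\delta_N\le\frac{4\|e^0\|_S^2}{(N+1)^2}.
$$

This gives (5) and (6), because $S\preceq LI$ and $\underline\sigma\le\bar\sigma$. $\square$

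**Remark 2.** The usual argument links $\nabla f(v^k)$ to the errors $\delta_k$ through three comparisons of function values:

- an upper model of $f$, built at $v^k$ and evaluated at $z^{k+1}$;
- a lower model of $f$, built at $v^k$ and evaluated at $y$;
- Jensen's inequality between $y$, $z^k$ and $z^*$.

None of these comparisons is made above, and $f$ is never evaluated at $v^k$ or $y$. The exact rewriting of the bracket in (7) makes them unnecessary. The first iteration also needs no separate estimate, even when $z^0\notin Z$.

**Remark 3.** The factor $\bar\sigma/\underline\sigma$ in the primal bound of [4] comes from passing through the Euclidean norm of $\mathcal A^T(z-z^*)$, which (3) avoids. It is known that this factor can be removed; compare [7].

### 4.1. Admissible step-sizes

The proof requires only $L>0$ and $LI-Q\succeq0$. It therefore also covers the choices $L=\|Q\|_F$ and $L=\max_l\sum_j|Q_{lj}|$, which are proposed in [4, Section 4.1] for distributed computation. Both dominate the largest eigenvalue of $Q$.

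## 5. Example

The following example shows that the constant 2 in (5) cannot be replaced by a smaller constant valid for all problems and all $k$. It realizes, as an instance of (1), a worst-case value of the kind found by performance estimation in [15].

Minimize $\frac12x^2$ over $x\in\mathbb R$ subject to $x\le\beta$ and $-x\le\beta$, where $\beta>0$. Then

$$
f(z)=\tfrac12(z_1-z_2)^2+\beta(z_1+z_2),\qquad Z=\mathbb R_{\ge0}^2,\qquad z^*=0,\qquad L=\|Q\|_2=2 .
$$

Starting from $z^0=(1,1)^T$, the iterates are $z^k=(\zeta_k,\zeta_k)^T$, where

$$
\zeta_{k+1}=\max\Big\{0,\ \zeta_k+\tfrac{k-1}{k+2}(\zeta_k-\zeta_{k-1})-\tfrac\beta2\Big\}.
$$

As long as the iterates stay positive, $\zeta_1=1-\beta/2$, and induction gives $\zeta_{k-1}-\zeta_k=\beta(k+2)/8$ for $k\ge2$. Thus $\zeta_k=1-\beta(k^2+5k+2)/16$ for $k\ge1$ in this range.

Given $N\ge1$, take $\beta=8/(N^2+5N+2)$. The iterates decrease to $\zeta_N=\frac12$, so

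$$
f(z^N)-f(z^*)=\frac{8}{N^2+5N+2}.
$$

Both bounds in (5) equal $8/(N+1)^2$. The ratio of the error to the bound tends to 1 as $N\to\infty$.

## 6. Conclusions

For feasible problems of the form (1) with $H\succ0$, both convergence rates of [4] follow from one projection inequality per iteration, two completed squares and a telescoping sum. The simplification comes from using the quadratic form of the dual function exactly, instead of bounding it from above and below.

## 7. Appendix

### 7.1. Proof of Proposition 1

Let $z^*$ minimize $f$ on $Z$. Identity (3) is the Taylor expansion of the quadratic $f$ at $z^*$. Its first term equals $\|x(z)-x^*\|_H^2$ because $x(z)-x^*=-H^{-1}\mathcal A^T(z-z^*)$. For $z\in Z$, the number $c^T(z-z^*)$ is the derivative of $f$ at $z^*$ along a segment in $Z$, so it is nonnegative.

Next let $\Phi(x)=\sup_{z\in Z}\ell(x,z)$. Maximizing coordinatewise shows that $\Phi(x)=J(x)$ if $x$ is feasible and $\Phi(x)=+\infty$ otherwise. Since $c=\mathcal B-\mathcal Ax^*$, we have $\ell(x^*,z)=\ell(x^*,z^*)-c^T(z-z^*)$, which is maximized over $Z$ at $z^*$. Therefore, for all $x\ne x^*$,

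$$
\Phi(x^*)=\ell(x^*,z^*)<\ell(x,z^*)\le\Phi(x).
$$

Thus $x^*$ is feasible and is the unique solution of (1).

It remains to show that a minimizer $z^*$ exists, which serves only to make Theorem 1 non-vacuous. For a feasible $\hat x$ and any $z\in Z$, we have $-f(z)\le\ell(\hat x,z)\le J(\hat x)$. So $f$ is bounded below on $Z$. The Frank–Wolfe theorem [16] states that a quadratic function bounded below on a nonempty polyhedron attains its infimum there, and this provides $z^*$. $\square$
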